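# Folds of the Bandit Similarity Test: An Airy Law for Its Dependence on the Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-armed bandit (TAB) similarity test uses its equivalence margin to decide which arm to play. This article asks how the statistic changes with the margin when the data are held fixed. Over the margins for which the null hypothesis holds strictly, the rescaled statistic converges to a continuous random function. This function has Hölder exponent exactly $2/3$ at every point, and its graph has Hausdorff dimension $4/3$. Its small increments at distinct margins are asymptotically independent and follow a universal law whose tail is the Airy function, with an explicit scale. The irregularity also reaches the decision: with probability bounded away from zero, the test declares similarity within one margin and fails to declare it within a larger one.

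## 1 Introduction

A similarity test decides whether a parameter lies within a margin $d_0$ of a goal. In practice one often tries several margins and reports the smallest that the data support. For the classical normal test this is harmless, because the statistic is affine in $d_0$. In the bandit inference learning (BIL) procedure (Anonymous, n.d.), a change of margin can change the whole sequence of arms, so the dependence on $d_0$ needs its own analysis.

TAB tests rest on the strategic central limit theorem of Chen et al. (2022). They have since been developed for two-sample problems (Chen et al., 2023), A/B testing (Wang et al., 2025; Zhang et al., 2025) and high-dimensional equivalence (Chen et al., 2026). Their limit theorems treat one margin at a time. The requirement that decisions about nested hypotheses agree is called coherence (Gabriel, 1969). Martinez-Taboada & Ramdas (2026) discuss the related question of when a betting test inverts to an interval.

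The absolute TAB statistic is a reflected random walk, generated by maps $x\mapsto|x-Y|$. Invariant laws for this chain were found by Feller (1971) and Knight (1978). Contraction and recurrence were studied by Leguesdron (1989) and Peigné & Woess (2006). For nonnegative $Y$, convergence rates were studied by Abrams et al. (2002), Mattingly (2002) and Lu & Nowicki (2024). Mattingly's study of the random attractor is the closest to ours. These works vary the starting point and keep the maps fixed. Varying the margin perturbs every map, and to our knowledge the resulting random function has not been studied.

The Airy function appears through a balance between diffusion and uniform fragmentation. Ferkinghoff-Borg et al. (2003) found an Airy steady state for that balance in a model of crystal sizes. The work here is to derive such a balance from the bandit recursion, jointly at several margins.

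The contributions are the following.

- A functional limit theorem in the margin, which allows estimated variances (Theorem 3.1).
- A universal Airy law for the increments of the limit, with asymptotic independence and an exact $3/2$-variation (Theorem 3.2 and Corollary 3.1).
- The Hölder exponent at every point and the dimension of the graph (Theorem 3.3).
- A proof that the test remains incoherent as the number of batches grows (Theorem 3.4).

## 2 Methodology

### 2.1 The Test as a Function of the Margin

Let $c$ be the goal, $\theta$ the parameter and $d=c-\theta>0$. The hypotheses are

$$\mathbf H_0: d\ge d_0,\qquad \mathbf H_1: d<d_0 .$$

Batch $b=1,\dots,B$ gives an estimator $\widehat\theta_b$ with standard deviation $\sigma$, and an estimate $\widehat\sigma_b>0$ of $\sigma$. Put $X_b=(\widehat\theta_b-\theta)/\sigma$. The following is assumed throughout.

**Assumption.** The $X_b$ are i.i.d. with mean $0$ and variance $1$. Their density $f$ is continuous, and $0<f(x)\le Ce^{-|x|/C}$ for all $x$ and some $C$.

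The BIL statistic starts from $T_0=0$. It adds

$$\zeta_b=\frac{c-\widehat\theta_b}{B}+\frac{c-\widehat\theta_b-d_0}{\widehat\sigma_b\sqrt B}$$

when $T_{b-1}\le0$ and subtracts $\zeta_b$ otherwise. For $0<\alpha<1/2$, the test rejects when $|T_B(d_0)|>z(d_0)$, where $z=z(d_0)$ solves

$$\Phi(z+d_0)-e^{-2d_0z}\Phi(d_0-z)=1-\alpha .$$

Both partial derivatives of the left side are positive for $z>0$. Hence $z(\cdot)$ is smooth, positive and decreasing.

### 2.2 The Folding Recursion

Either arm gives $|T_b|=\big||T_{b-1}|-\zeta_b\big|$. Define

$$F_0^u(x)=x,\qquad F_n^u(x)=|F_{n-1}^u(x)+X_n-u|,\qquad R_n(u)=F_n^u(0).$$

Step $n$ folds the line at the point $u-X_n$. If $\widehat\sigma_b\equiv\sigma$ and $\rho=1+\sigma/\sqrt B$, then exactly

$$|T_B(d_0)|=\frac{\rho}{\sqrt B}\,R_B\!\left(\frac{d-d_0/\rho}{\sigma}\right).\tag{1}$$

A larger $u$ therefore corresponds to a smaller margin.

**Example 2.1 (Normal mean model).** If $\widehat\theta_b$ is the mean of a batch of normal observations of fixed size, then $f$ is the standard normal density and the assumption holds. This is the main simulation model for BIL.

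## 3 Theoretical Results

### 3.1 The Margin Profile Under the Null Hypothesis

For $d_0<d$, the strategic central limit theorem gives $T_B\to0$. The first result describes the next order.

**THEOREM 3.1** *There is a continuous process $Q$ on $(0,\infty)$ such that $R_n\Rightarrow Q$ in the topology of locally uniform convergence. If $\widehat\sigma_b\to\sigma$ almost surely, then for every $d'\in(0,d)$,*

$$\big(\sqrt B\,|T_B(d_0)|\big)_{0\le d_0\le d'}\Rightarrow\Big(Q\big((d-d_0)/\sigma\big)\Big)_{0\le d_0\le d'}\quad\text{in }C[0,d'].$$

Let $\mathrm{Ai}$ be the Airy function, the solution of $y''=xy$ that decays at $+\infty$. Let $\mathsf A$ be a symmetric random variable with

$$P(|\mathsf A|>x)=\mathrm{Ai}(x)/\mathrm{Ai}(0),\qquad x\ge0 .$$

Define

$$L(u)=\exp\Big\{\sum_{n\ge1}\frac1nP(X_1+\dots+X_n>nu)\Big\},\qquad a(u)=\Big(\frac{L(u)^2}{u}\Big)^{1/3}.$$

**THEOREM 3.2** *For distinct $u_1,\dots,u_m>0$, as $\delta\downarrow0$,*

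$$\Big(\frac{Q(u_i+\delta)-Q(u_i)}{\delta^{2/3}}\Big)_{i\le m}\Rightarrow\big(a(u_i)\mathsf A_i\big)_{i\le m},$$

*where the $\mathsf A_i$ are independent copies of $\mathsf A$. All joint moments converge.*

The law of the data enters only through $a(u)$. In Example 2.1, $L(u)=\exp\sum_n\Phi(-u\sqrt n)/n$ and $a(1)\approx1.16$. The Airy law can also be read from a single realization of $Q$.

**COROLLARY 3.1** *Divide a compact interval $J\subset(0,\infty)$ into equal cells of length $\delta$, and let $\Delta_j$ be the increment of $Q$ over cell $j$. For every continuous $g$ of polynomial growth,*

$$\delta\sum_jg(\delta^{-2/3}\Delta_j)\to\int_JE\,g\big(a(u)\mathsf A\big)\,du\quad\text{in }L^2 .$$

*In particular,*

$$\sum_j|\Delta_j|^{3/2}\to\frac{\Gamma(5/2)\Gamma(2/3)}{\sqrt3\,\Gamma(7/6)}\int_J\frac{L(u)}{\sqrt u}\,du .$$

The next theorem rules out exceptional margins at which $Q$ is smoother. Write $\operatorname{osc}_IQ=\max_IQ-\min_IQ$.

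**THEOREM 3.3** *Almost surely, the following hold for every compact interval $J\subset(0,\infty)$ of positive length.*

1. *As $|I|\to0$, $\log\operatorname{osc}_IQ/\log|I|\to2/3$, uniformly over intervals $I\subset J$. In particular, $Q$ has Hölder exponent $2/3$ at every point and is nowhere differentiable.*
2. *The graph of $Q$ over $J$ has Hausdorff dimension $4/3$.*

The exponent reflects two competing effects. Over $n$ steps, the folds shrink an initial discrepancy to order $1/n$. Meanwhile a shift $\delta$ in the margin accumulates with random signs, to order $\delta\sqrt n$. The two balance at $n=\delta^{-2/3}$.

### 3.2 Incoherence Under Local Alternatives

Decisions change at margins near $d$. Call a pair $d_0<d_0'$ a *reversal* if the test rejects at $d_0$ but not at $d_0'$.

**THEOREM 3.4** *Let $\widehat\sigma_b\equiv\sigma$. There is $\epsilon>0$ such that, for all large $B$, with probability at least $\epsilon$ there is a reversal satisfying*

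$$d<d_0<d_0'\le d+\epsilon^{-1}B^{-1/2},\qquad d_0'-d_0\ge\epsilon B^{-3/2}.$$

**Remark 3.1** Coherence can be restored with the classical CUSUM recursion $\widetilde T_b=\max(\widetilde T_{b-1}-\zeta_b,0)$, $\widetilde T_0=0$ (Page, 1954). It is nondecreasing in $d_0$ while $z(d_0)$ decreases, so it has no reversals. Induction on $b$ gives $0\le|T_B|-\widetilde T_B\le\max_b|\zeta_b|$. If $\widehat\sigma_b\to\sigma$ almost surely, this bound is $O_P(B^{-1/2}\log B)$, uniformly over bounded margins.

## 4 Discussion

The folds that concentrate the TAB statistic under the null also make it a rough function of the margin. The exponent $2/3$ and the Airy law are the same for every density covered by the assumption. Lattice data are not covered.

Theorem 3.4 does not affect the level of the test at a margin fixed in advance, and the reversals it produces are narrow. It does show that rejection at one margin cannot be read as rejection at all larger margins, however many batches are collected. The theorem assumes a known variance and does not identify the limiting probability of a reversal.

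## References

A. Abrams, H. Landau, Z. Landau, J. Pommersheim, and E. Zaslow. An iterated random function with Lipschitz number one. *Teor. Veroyatnost. i Primenen.*, 47(2):286–300, 2002.

Anonymous. BIL: Bandit inference learning for online representational similarity test. Manuscript, n.d.

Z. Chen, S. Feng, and G. Zhang. Strategy-driven limit theorems associated bandit problems. *arXiv:2204.04442*, 2022.

Z. Chen, R. Liu, and J. Yao. Testing the deviation of a high-dimensional mean. *arXiv:2603.14431*, 2026.

Z. Chen, X. Yan, and G. Zhang. Strategic two-sample test via the two-armed bandit process. *Journal of the Royal Statistical Society, Series B*, 85, 2023.

K. Falconer. *Fractal Geometry*. Wiley, 2003.

W. Feller. *An Introduction to Probability Theory and Its Applications, Vol. II*. Wiley, 1971.

J. Ferkinghoff-Borg, M. H. Jensen, J. Mathiesen, P. Olesen, and K. Sneppen. Competition between diffusion and fragmentation: An important evolutionary process of nature. *Physical Review Letters*, 91:266103, 2003.

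K. R. Gabriel. Simultaneous test procedures: Some theory of multiple comparisons. *Annals of Mathematical Statistics*, 40:224–250, 1969.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

F. B. Knight. On the absolute difference chains. *Z. Wahrsch. Verw. Gebiete*, 43:57–63, 1978.

J.-P. Leguesdron. Marche aléatoire sur le semi-groupe des contractions de $\mathbb R^d$. *Ann. Inst. H. Poincaré Probab. Statist.*, 25:483–502, 1989.

Y. Lu and T. Nowicki. On the iterations of some random functions with Lipschitz number one. *arXiv:2409.06003*, 2024.

D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. *arXiv:2608.21694*, 2026.

J. C. Mattingly. Contractivity and ergodicity of the random map $x\mapsto|x-\theta|$. *Teor. Veroyatnost. i Primenen.*, 47(2):388–397, 2002.

E. S. Page. Continuous inspection schemes. *Biometrika*, 41:100–115, 1954.

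M. Peigné and W. Woess. On recurrence of reflected random walk on the half-line. *arXiv:math/0612306*, 2006.

J. Wang, Q. Wen, Y. Zhang, X. Yan, and C. Shi. A two-armed bandit framework for A/B testing. *arXiv:2507.18118*, 2025.

Y. Zhang, S. Zhao, B. Wan, J. Wang, and X. Yan. Strategic A/B testing via maximum probability-driven two-armed bandit. *arXiv:2506.22536*, 2025.

## A Appendix

From now on $J$ is a compact subinterval of $(0,\infty)$, and $c,C$ are positive constants that may change from line to line. In A.1–A.3 they are uniform over $u\in J$. Extend $(X_k)$ to an i.i.d. sequence indexed by $\mathbb Z$, and let $\mathcal F_k=\sigma(X_j:j\le k)$.

For a recursion $r_k=|r_{k-1}+\xi_k|$, define the cumulative signs by $\varepsilon_0=1$ and $\varepsilon_k=\varepsilon_{k-1}\operatorname{sgn}(r_{k-1}+\xi_k)$. Then

$$\varepsilon_nr_n=r_0+\sum_{k=1}^n\varepsilon_{k-1}\xi_k .\tag{2}$$

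If $r_0=0$, considering the last reflection gives

$$r_n\le\max_{1\le j\le n}\big(|\xi_j|+\xi_{j+1}+\dots+\xi_n\big).\tag{3}$$

By the martingale invariance principle (Hall & Heyde, 1980), $n^{-1/2}\sum_{k\le nt}\varepsilon_{k-1}X_k$ converges to Brownian motion. This holds for any array of adapted signs, hence uniformly over the choice of signs.

### A.1 The Limit Process

**Lemma 1.** Let $\ell_n^u(x)$ be the length of the interval $F_n^u([0,x])$.

1. There are $M,c_0>0$ such that $N_n=\#\{0\le k<n:F_k^u(x)\le M\}$ satisfies $P(N_n\le c_0n)\le e^{x-c_0n}$.
2. For $p\ge1$, $\|\ell_n^u(x)\|_p\le C_p(1+x)^2/n$.
3. $\|\sup_{u\in J}\ell_n^u(x)\|_4\le C(1+x)^2/\sqrt n$.

Part (2) is a contraction estimate of the kind studied by Abrams et al. (2002) and Mattingly (2002), here for unbounded steps of both signs.

**Proof:** (1) Choose $\lambda\in(0,1]$ and $\beta>0$ such that $Ee^{\lambda(X_1-u)}\le e^{-2\beta}$ and $Ee^{-\lambda(X_1-u)}\le C$ on $J$. For large $M$ and $C'$,

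$$Ee^{\lambda|x+X_1-u|}\le e^{\lambda x-2\beta}+C\le\exp\big(\lambda x-\beta+C'1\{x\le M\}\big).$$

Iterating gives $E\exp(\beta n-C'N_n)\le e^{\lambda x}$. Markov's inequality proves the claim.

(2) The lengths $\ell_k=\ell_k^u(x)$ are nonincreasing. Put $b=1/(1+x)$. Suppose $R_k(u)\le M$, and take a subinterval of $F_k^u([0,x])$ of length $b\ell_k\le1$ containing $R_k(u)$. With conditional probability at least $cb\ell_k$, the next fold falls in its middle third. In that case $\ell_{k+1}\le(1-b/3)\ell_k$.

Let $\mu_j$ be the mean of $\ell_k^p$ at the $j$th visit of $R_k(u)$ to $[0,M]$. Jensen's inequality gives $\mu_{j+1}\le\mu_j-cb^2\mu_j^{1+1/p}$. Hence $\mu_{j+1}^{-1/p}\ge\mu_j^{-1/p}+cb^2/p$, and $\mu_{j+1}^{1/p}\le Cp/(b^2j)$. Now apply (1) to the orbit of $0$, using $\ell_n\le x$ on the exceptional event.

(3) The function $u\mapsto\ell_n^u(x)$ is $2n$-Lipschitz. Apply (2) with $p=4$ on a grid of mesh $n^{-2}$. ∎

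**Proof of Theorem 3.1:** Let $Q^{(n)}(u)$ be the value at time $0$ of the recursion started from $0$ at time $-n$. As a process, it has the law of $R_n$. By (3),

$$\sup_n\sup_JQ^{(n)}\le Y:=\sup_{j\le0}\Big\{|X_j|+\max J+\sum_{j<i\le0}(X_i-\min J)\Big\}.$$

A union bound shows that $Y$ has an exponential moment.

For $n'\ge n$, the recursion started at $-n'$ is bounded at time $-n$ by a copy of $Y$ that is independent of the last $n$ steps. By Lemma 1(3), $\sup_{n'\ge n}\sup_J|Q^{(n')}-Q^{(n)}|$ has fourth moment $O(n^{-2})$. So $Q^{(n)}$ converges almost surely, locally uniformly, to a continuous limit $Q$. Lemma 1(2) also gives

$$\|Q(u)-Q^{(n)}(u)\|_p\le C_p/n .\tag{4}$$

For estimated variances, put $u=(d-d_0)/\sigma\in J$. The sequence $\sqrt B|T_b|$ follows the reflected recursion with steps

$$\xi_b=(\sigma/\widehat\sigma_b)(X_b-u)-(d-\sigma X_b)/\sqrt B .$$

Thus $|\xi_b-(X_b-u)|\le e_b(1+|X_b|)$ for $b\le B$, where $e_b\to0$ almost surely and $e_b$ does not depend on $u$ or $B$.

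Choose $\bar e>0$ with $\bar e\,E(1+|X_1|)<\min J$. The sum $\sum_b(e_b-\bar e)^+(1+|X_b|)$ is almost surely finite. By (3), $\sup_J\sqrt B|T_{B-n}|$ is therefore tight, uniformly in $B>n$. For fixed $n$, the total perturbation of the last $n$ steps tends to zero in probability. So $\sqrt B|T_B|$ differs uniformly from a copy of $R_n$ by $o_P(1)$ plus a term controlled by Lemma 1(3). Let $B\to\infty$ and then $n\to\infty$. ∎

### A.2 The Airy Law

Shifting the construction in time gives a stationary sequence of functions $Q_k$, with $Q_0=Q$ and

$$Q_k=|V_k|,\qquad V_k(u)=Q_{k-1}(u)+X_k-u .$$

Fix $u,u+\delta\in J$, and put $\kappa=1+\delta/u$,

$$D_k=Q_k(u+\delta)-\kappa Q_k(u),\qquad w_k=Q_k(u+\delta)-Q_k(u)-\delta .$$

The factor $\kappa$ removes the drift from the difference:

$$U:=V_1(u+\delta)-\kappa V_1(u)=D_0-\delta X_1/u .$$

Say that step $k$ *splits* if $V_k(u)V_k(u+\delta)<0$. If step $1$ does not split, then almost surely

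$$D_1=\operatorname{sgn}(V_1(u))\,U.\tag{5}$$

It splits exactly when $w_0\neq0$ and $X_1=u-Q(u)-sw_0$ for some $s\in(0,1)$. In that case

$$|U|=|w_0|(1-s+\kappa s),\qquad D_1=|w_0|(1-s-\kappa s).\tag{6}$$

**Lemma 2.**

1. The variables $Q(u+\delta)-Q(u)$, $D_0$ and $w_0$ have $L^p$ norms at most $C_p\delta^{2/3}$. They differ from one another by $O(\delta)$ in $L^p$.
2. For $r\ge\delta$, $P(|D_0|\le r)\le Cr\delta^{-2/3}$.

**Proof:** (1) The function $R_n$ is piecewise affine. By (2), for fixed $u$, almost surely

$$R_n(u)-uR_n'(u)=\varepsilon_n\sum_{k\le n}\varepsilon_{k-1}X_k .$$

Burkholder's inequality and the moments of $Y$ give $\|R_n'(u)\|_p\le C_p\sqrt n$. Together with (4),

$$\|Q(u+\delta)-Q(u)\|_p\le C_p(1/n+\delta\sqrt n).$$

Take $n=\lceil\delta^{-2/3}\rceil$. The other claims follow from the definitions.

(2) Let $\psi(x)=\sqrt{r^2+x^2}$. It is convex, and $\psi''\ge c/r$ on $[-2r,2r]$. Since $X_1$ is centered and independent of $D_0$,

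$$E\psi(U)-E\psi(D_0)\ge c\,\delta^2r^{-1}P(|D_0|\le r).$$

By stationarity, the left side equals $E[\psi(U)-\psi(D_1)]$. By (5) and (6), this is at most

$$E[|U|;\text{split}]\le\kappa\|f\|_\infty Ew_0^2\le C\delta^{4/3}.\qquad∎$$

**Lemma 3.** For distinct $u_1,\dots,u_m$, the vector $(Q(u_i))_{i\le m}$ has a density on $\mathbb R^m$.

**Proof:** Let $\boldsymbol\varepsilon_k\in\{\pm1\}^m$ collect the cumulative signs of the $m$ orbits, counted from time $0$. Consider a deterministic choice of signs for which $\boldsymbol\varepsilon_0,\dots,\boldsymbol\varepsilon_{n-1}$ span $\mathbb R^m$. Then the vector on the right of (2) has a density. There are finitely many such choices for each $n$. By stationarity, it therefore suffices to show that the random signs almost surely span $\mathbb R^m$ eventually.

The thresholds $t_{k,i}=u_i-Q_k(u_i)$ cut the line into $m+1$ intervals. Let $p_k$ be the least $f$-mass of these intervals, with $p_k=0$ if two thresholds coincide. If $p_k>0$, then $\boldsymbol\varepsilon_{k+1}$ has $m+1$ possible values, according to the interval containing $X_{k+1}$. Their successive differences are nonzero multiples of the $m$ coordinate vectors, so these values span $\mathbb R^m$.

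While the span is proper, it thus grows with conditional probability at least $p_k$. By the conditional Borel–Cantelli lemma, it is enough that $\sum_kp_k=\infty$ almost surely.

This is clear for $m=1$. For $m=2$, the equality $t_{k,1}=t_{k,2}$ forces $Q_{k+1}(u_1)=Q_{k+1}(u_2)$, and hence $t_{k+1,1}\ne t_{k+1,2}$. The stationary sequence $p_k+p_{k+1}$ is therefore positive, and its sum diverges. The case $m=2$ shows that thresholds are almost surely pairwise distinct. For general $m$, the stationary sequence $p_k$ is then positive, and its sum diverges too. ∎

**Lemma 4.** The number $\lambda(u)=Ef(u-Q(u))$ satisfies $2u^2\lambda(u)=a(u)^{-3}$.

**Proof:** The law of $Q_1(u)=|V_1(u)|$ has a continuous density on $[0,\infty)$, with value $2\lambda(u)$ at $0$. We compute this value by the ladder decomposition, as used by Peigné & Woess (2006).

Let $S_n=\sum_{k\le n}(X_k-u)$, $\tau=\min\{n:S_n<0\}$ and $H=-S_\tau$. Then $E\tau=L(u)$ (Feller, 1971, §XII.7), and Wald's identity gives $EH=uL(u)$. We have $F_n^u(x)=x+S_n$ for $n<\tau$, and $F_\tau^u(x)=|x-H|$.

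Let $W$ be independent of the walk, with density $P(H>x)/EH$. This law is invariant under $x\mapsto|x-H|$. Indeed, if $H'$ is an independent copy of $H$, the density of $|W-H|$ at $y$ is

$$\frac{P(H'>H+y)+P(y<H<H'+y)}{EH}=\frac{P(H>y)}{EH}.$$

It follows that $\pi=L(u)^{-1}\sum_{n\ge0}P(n<\tau,\ W+S_n\in\cdot\,)$ is stationary. By Lemma 1(2), it is the law of $Q(u)$.

The terms with $n\ge1$ contribute at most $Cy\sum_{n\ge1}P(n<\tau,S_n\le y)=o(y)$ to $\pi[0,y]$. Therefore $2\lambda(u)=1/(L(u)EH)=1/(uL(u)^2)$. ∎

**Proof of Theorem 3.2:** We allow the base points to move, with $u_i^\delta\to u_i$. Put $r=\delta^{2/3}$, and let $Z_i^\delta=D_0/r$ at the base point $u_i^\delta$. By Lemma 2(1), it suffices to identify any subsequential limit $(q,Z)$ of $\big((Q(u_i^\delta))_i,Z^\delta\big)$. The vector $q$ has the law of $(Q(u_i))_i$. By Lemma 2(2), each $Z_i$ is almost surely nonzero.

*Step 1: independence and signs.* A split has probability $O(r)$. Passing to the limit in (5) and iterating shows that $(q,Z)$ has the same law as

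$$\big(F_n^{u_i}(q_i),\ \partial_xF_n^{u_i}(q_i)\,Z_i\big)_{i\le m},$$

where the maps are independent of $(q,Z)$ and their derivatives are $\pm1$. By Lemma 1(2), $F_n^{u_i}(q_i)-F_n^{u_i}(0)\to0$ in probability. Hence $q$ is independent of $|Z|=(|Z_i|)_i$.

Let $\Theta=g(|Z|)\prod_{i\in S}\operatorname{sgn}Z_i$, with $g$ bounded and $S$ nonempty. By Lemma 3 there is an integrable function $k$, not depending on $n$, such that

$$E\Theta=E\int k(x)\prod_{i\in S}\partial_xF_n^{u_i}(x_i)\,dx .$$

For the indicator of a box, this integral is a product of increments of the maps $F_n^{u_i}$, and it tends to $0$ by Lemma 1(2). Approximating $k$ in $L^1$ gives $E\Theta=0$. So the signs of the $Z_i$ are independent, uniform, and independent of $|Z|$.

*Step 2: the stationary equation.* Take $\varphi_i\in C_c^\infty(0,\infty)$, and put $\psi_i(z)=\int_0^{|z|}\varphi_i$ and $\Psi(z)=\prod_i\psi_i(z_i)$. Regard $D_0,U,D_1$ as vectors over the $m$ base points. Stationarity gives

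$$r^{-1}E[\Psi(U/r)-\Psi(D_0/r)]+r^{-1}E[\Psi(D_1/r)-\Psi(U/r)]=0.\tag{7}$$

Since $\delta/r=\sqrt r$, Taylor's formula shows that the first term converges to $\frac12\sum_{i,j}E\,\partial_i\partial_j\Psi(Z)/(u_iu_j)$. The terms with $i\ne j$ vanish by Step 1.

Because $\Psi$ is even in each coordinate, only splits contribute to the second term. A simultaneous split at $i\ne j$ requires the two thresholds to be within $|w_{0,i}|+|w_{0,j}|$ of each other. By Lemma 3, this $\mathcal F_0$-measurable event has probability tending to zero. Given $\mathcal F_0$, a split at $i$ has probability at most $\|f\|_\infty|w_{0,i}|$. By Cauchy–Schwarz, simultaneous splits have probability $o(r)$.

By (6) and uniform integrability, the second term of (7) therefore converges to

$$\sum_iE\Big[f(u_i-q_i)\,|Z_i|\int_0^1\{\psi_i((1-2s)Z_i)-\psi_i(Z_i)\}\,ds\prod_{j\ne i}\psi_j(Z_j)\Big].$$

By Step 1, $f(u_i-q_i)$ may be replaced by $\lambda(u_i)$. Direct calculation gives

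$$\psi_i''(z)=\int_0^{|z|}\varphi_i'',\qquad |z|\int_0^1\{\psi_i((1-2s)z)-\psi_i(z)\}\,ds=-\int_0^{|z|}x\varphi_i(x)\,dx .$$

Let $G(x)=P(|Z_i|>x_i\text{ for all }i)$. By Fubini's theorem, the limit of (7) says that

$$\sum_{i=1}^m\Big(\frac1{2u_i^2}\partial_i^2-\lambda(u_i)x_i\Big)G=0\quad\text{on }(0,\infty)^m\tag{8}$$

in the sense of distributions. By elliptic regularity, $G$ is smooth there.

*Step 3: uniqueness.* For $m=1$, Lemma 4 turns (8) into $G''=a(u_1)^{-3}xG$. Since $G$ is bounded and $G(0+)=1$, we obtain $G(x)=\mathrm{Ai}(x/a(u_1))/\mathrm{Ai}(0)$.

For $m>1$, the marginals have no atoms, so $G$ is continuous on the closed orthant. The product of the marginal tails also solves (8). Its difference from $G$ vanishes at infinity, and it vanishes on the faces by induction on $m$. The zeroth-order coefficient in (8) is strictly negative, which excludes a positive interior maximum and a negative interior minimum. So the difference is zero. Together with Step 1, this identifies the law of $Z$. Moments converge by Lemma 2(1). ∎

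**Proof of Corollary 3.1:** Let $\Delta(u)$ be the increment over the cell containing $u$. The sum equals $\int_Jg(\delta^{-2/3}\Delta(u))\,du$. Apply the preceding proof with $m=1,2$ and moving base points. By dominated convergence, the mean tends to the stated limit and the variance tends to zero. For $g(x)=|x|^{3/2}$, use the classical formulas

$$\int_0^\infty x^{p-1}\mathrm{Ai}(x)\,dx=\frac{\Gamma(p)}{3^{(p+2)/3}\Gamma((p+2)/3)},\qquad \mathrm{Ai}(0)=\frac1{3^{2/3}\Gamma(2/3)}.\qquad∎$$

### A.3 Roughness at Every Point

For a continuous function $V$ on a compact interval $I$, define its *depth* by

$$\operatorname{dep}V=\max\{0,\min(\max_IV,-\min_IV)\}.$$

Let $\omega(V)$ be the uniform distance on $I$ from $V$ to the set of affine functions.

**Lemma 5.** We have $\operatorname{osc}|V|=\operatorname{osc}V-\operatorname{dep}V$ and

$$\omega(|V|)\ge\max\{\omega(V)/3,\ \operatorname{dep}V/2\}.$$

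If $\operatorname{dep}V=0$, then $\omega(|V|)=\omega(V)$.

**Proof:** Only the inequality needs an argument. Suppose $\big||V|-\chi\big|\le t$ with $\chi$ affine. On the interval $\{\chi>t\}$, the function $V$ has no zero. Replacing $V$ by $-V$ if necessary, we may assume that it is positive there. Outside that interval, $|\chi|\le t$ and $|V|\le2t$. Hence $|V-\chi|\le3t$ and $V\ge-2t$ on all of $I$. ∎

**Lemma 6.** Let $\delta$ be small and $n=\lceil\delta^{-2/3}\rceil$. On the event $\{Q_0(u)\le\sqrt n\}$, the probability given $\mathcal F_0$ of a split among steps $1,\dots,n$ is at least $c$.

**Proof:** Condition on $\mathcal F_0$, and let $\nu$ be the time of the first split. For $k<\nu$, (5) gives

$$\varepsilon_kD_k=D_0-\frac\delta u\sum_{j\le k}\varepsilon_{j-1}X_j .$$

By the invariance principle, there is $p>0$, not depending on $D_0$, such that with probability at least $p$ the right side has absolute value at least $\delta\sqrt n$ throughout $[c_0n/2,n]$. By Lemma 1(1), with probability $1-o(1)$, at least $c_0n/3$ of the times $k<n$ in this range have $Q_k(u)\le M$.

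At such a time with $k<\nu$, we have $|w_k|\ge\delta\sqrt n-C\delta$. The next step then splits with conditional probability at least $c/n$. Consequently,

$$P(\nu\le n)=E\sum_{k<n}1\{\nu>k\}\,P(\nu=k+1\mid\mathcal F_k)\ge c\,\{p-o(1)-P(\nu\le n)\}.$$

Rearranging proves the lemma. ∎

**Proof of Theorem 3.3:** (1) By Lemma 2(1) and Kolmogorov's criterion, $Q$ is locally Hölder of every order below $2/3$.

For the lower bound, fix $\gamma\in(0,1/6)$ and an integer $j>1/\gamma$. Put

$$I=[u,u+\delta],\qquad t=\delta^{2/3+2\gamma},\qquad N=\lceil\delta^{-\gamma}\rceil\lceil\delta^{-2/3}\rceil .$$

Apply Lemma 6 to $\lceil\delta^{-\gamma}\rceil$ consecutive blocks. Since $Q_k(u)$ has all moments, the probability of fewer than $j$ splits in $N$ steps is smaller than every power of $\delta$.

Call step $k$ *shallow* if $0<\operatorname{dep}V_k\le t$. The function $V_k$ is $X_k$ plus an $\mathcal F_{k-1}$-measurable function. So a step is shallow with conditional probability at most $2\|f\|_\infty t$. The probability of $j$ or more shallow steps is at most $(2\|f\|_\infty tN)^j=O(\delta^{\gamma j})$.

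Every split has positive depth. Outside the two exceptional events, some step therefore has depth greater than $t$. By Lemma 5, $\omega(Q_k)\ge t/2$ at the last such step. Adding an affine function does not change $\omega$, so afterwards $\omega$ changes only at shallow steps. There are fewer than $j$ of these, and each divides $\omega$ by at most $3$. Thus

$$\operatorname{osc}_IQ_N\ge2\omega(Q_N)\ge3^{-j}t .$$

By stationarity,

$$P\big(\operatorname{osc}_IQ<3^{-j}\delta^{2/3+2\gamma}\big)=O(\delta^{\gamma j}).$$

These probabilities are summable over the dyadic subintervals of $J$. Every interval contains a dyadic interval of at least a quarter of its length. The Borel–Cantelli lemma, followed by $\gamma\downarrow0$, proves (1).

(2) The Hölder bound shows that the dimension is at most $4/3$. For the lower bound, use the graph of $Q(u)/u$, which is bi-Lipschitz equivalent to that of $Q$ over $J$. Its increment over $[u,u+\delta]$ is $D_0/(u+\delta)$. For $1<s<4/3$, summing Lemma 2(2) over $r=2^i\delta$ gives

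$$E(\delta^2+D_0^2)^{-s/2}\le C\delta^{1/3-s},$$

which is integrable at $\delta=0$. Lebesgue measure lifted to the graph therefore has finite $s$-energy almost surely. This implies that the dimension is at least $s$ (Falconer, 2003, Chapter 4).

Both statements hold simultaneously for all intervals with rational endpoints, and hence for all $J$. ∎

### A.4 Reversals

**Proof of Theorem 3.4:** Put $n=B$ and $z_0=z(d)$. By (1), the test rejects at $d_0=\rho(d-\sigma u)$ exactly when $R_n(u)>y(u)$, where $y(u)=\sqrt n\,z(d_0)/\rho$. On $[0,n^{-1/2}]$,

$$y=z_0\sqrt n+O(1),\qquad |y'|\le C\sqrt n .$$

We construct events $E_u$ that force a reversal and have probability at least $c/n$. We then show that, on a grid of order $n$ points, only boundedly many can occur together. The constants are chosen in the order $\beta$, then $K$ and $\gamma$, then $h$. Throughout, $n$ is large.

Fix $u\in[0,\beta/(2\sqrt n)]$. Write $R_k=R_k(u)$, $V_k=R_{k-1}+X_k-u$ and

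$$S_k=\varepsilon_kR_k=\sum_{j\le k}\varepsilon_{j-1}(X_j-u).$$

*Step 1: a path that is mostly negative and ends positive.* Take $\beta<\min(z_0/16,1/10)$, and put $N=\lfloor\beta^2n\rfloor$ and $m=n-N$. Let $g$ be the piecewise linear function through

$$(0,0),\quad(0.01,-z_0),\quad(0.70,-z_0),\quad(0.71,z_0),\quad(1,z_0).$$

By the invariance principle, the event

$$\mathcal T=\{|S_k-\sqrt n\,g(k/n)|\le\beta\sqrt n\text{ for all }k\le m\}$$

has probability at least $3p$, for some $p=p(\beta)>0$ and uniformly in $u$.

*Step 2: landing at the critical value.* For $0<h<1/2$, let

$$\mathcal E=\Big\{V_k>\tfrac12z_0\sqrt n\text{ for }m<k\le n,\quad y(u)-\frac h{4\sqrt n}\le R_n\le y(u)\Big\}.$$

Condition on $\mathcal F_m$ and suppose that $\mathcal T$ holds. Put $\Sigma_j=X_{m+1}+\dots+X_{m+j}$. Two conditions together imply $\mathcal E$:

- $\Sigma_N$ lies in a specified subinterval of $[-2\sqrt N,2\sqrt N]$ of length $l=h/(4\sqrt n)$;
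- $\min_{j\le N}\Sigma_j\ge-z_0\sqrt n/4$.

Since $f$ is bounded, the density of $\Sigma_N/\sqrt N$ converges uniformly to the normal density (Feller, 1971, §XV.5). The first condition therefore has probability at least $cl/\sqrt N$.

If the first condition holds and the second fails, then a forward partial sum in the first half, or a backward partial sum in the second half, exceeds $z_0\sqrt n/8$ in absolute value. Apply Kolmogorov's inequality to that half and the density bound $C/\sqrt N$ to the other half. This bounds the probability by $C\beta^2l/\sqrt N$, with $C$ independent of $\beta$. Fix $\beta$ small enough to obtain

$$P(\mathcal E\mid\mathcal F_m)\ge ch/n\quad\text{on }\mathcal T.\tag{9}$$

*Step 3: three exceptional events.* Since $f>0$, for every $x$,

$$E|S_{k+1}-x|-E|S_k-x|\ge cP(|S_k-x|\le1)-u .$$

Summing gives $\sum_{k<n}P(|S_k-x|\le1)\le C\sqrt n$. Hence, for fixed $c>0$ and all $K\ge0$,

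$$\sum_{k<n}E[e^{-cR_k};R_k\ge K]\le Ce^{-cK}\sqrt n .\tag{10}$$

Let $\mathcal K=[0.70n,0.72n)\cap\mathbb Z$.

(i) Let $\mathcal B_1$ be the event that $\mathcal T$ holds but fewer than $\gamma\sqrt n$ times $k\in\mathcal K$ have $R_k\le K$.

Let $\nu$ be the first $k\ge0.70n$ with $V_k<0$. On $\mathcal T$, we have $\nu\le0.71n$ and $R_\nu\le1+\max_{1\le j\le n}|X_j|=o_P(\sqrt n)$. The identity $R_k-R_{k-1}=X_k-u+2V_k^-$ gives, on $\mathcal T$,

$$2\sum_{k\in\mathcal K}V_{k+1}^-\ge\max_{i\le0.01n}(-X_{\nu+1}-\dots-X_{\nu+i})-R_\nu .$$

By the strong Markov property and Donsker's theorem, there is $\gamma'>0$ such that

$$P\Big(\mathcal T,\ \sum_{k\in\mathcal K}V_{k+1}^-<\gamma'\sqrt n\Big)\le p/2 .$$

On the other hand, $E[V_{k+1}^-\mid\mathcal F_k]\le Ce^{-cR_k}$. By (10), the terms with $R_k>K$ have total mean at most $Ce^{-cK}\sqrt n$. The first $\lceil\gamma\sqrt n\rceil$ terms with $R_k\le K$ have total mean at most $C\gamma\sqrt n$. For $K$ large and $\gamma$ small, Markov's inequality gives $P(\mathcal B_1)\le p$.

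(ii) Let $\mathcal B_2$ be the event that $|V_k|\le h/\sqrt n$ for some $k\le m$. By the bound on $f$ and (10), $P(\mathcal B_2)\le Ch$.

(iii) Let $\mathcal D$ be the set of powers of $2$ in $[h^{-1}n^{-3/2},\,2hn^{-1/2}]$. For $\delta\in\mathcal D$, take oscillations and depths over $[u,u+\delta]$, and put $\ell_k=\operatorname{osc}R_k(\cdot)$. By Lemma 5,

$$\ell_{k+1}\le\ell_k+\delta-\operatorname{dep}V_{k+1}(\cdot),$$

so the depths of the first $n$ steps sum to at most $n\delta$.

Call $k$ *wide* if $R_k\le K$ and $\ell_k>n\delta/100$. At a wide time, $\operatorname{osc}V_{k+1}(\cdot)\ge\ell_k-\delta\ge n\delta/200$. The middle-third argument of Lemma 1 then gives

$$E[\operatorname{dep}V_{k+1}(\cdot)\mid\mathcal F_k]\ge c\min(n\delta,1)^2 .$$

The expected number of wide times before $n$ is thus at most $C\{n\delta+1/(n\delta)\}$. Let $\mathcal B_3$ be the event that, for some $\delta\in\mathcal D$, at least $\gamma\sqrt n$ times in $\mathcal K$ are wide. Then

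$$P(\mathcal B_3)\le C\sum_{\delta\in\mathcal D}\big(\sqrt n\,\delta+n^{-3/2}/\delta\big)\le Ch .$$

Choose $h<\min(\beta,d)/2$ so small that $P(\mathcal B_2\cup\mathcal B_3)\le p$. All three events are $\mathcal F_m$-measurable. By (9), the event $E_u=(\mathcal T\cap\mathcal E)\setminus(\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3)$ satisfies

$$P(E_u)\ge cph/n .\tag{11}$$

*Step 4: $E_u$ forces a reversal.* Each $V_k(\cdot)$ is $n$-Lipschitz. On $E_u$, none of them changes sign on $[u,u^*]$, where $u^*=u+hn^{-3/2}$. Moreover, $\varepsilon_n=1$, and $\varepsilon_k=-1$ for $0.01n\le k\le0.70n$. By (2), $R_n$ is affine on $[u,u^*]$ with slope

$$-\sum_{k<n}\varepsilon_k\ge n/3 .$$

Therefore

$$R_n(u)\le y(u),\qquad R_n(u^*)\ge y(u)+\frac h{12\sqrt n}>y(u^*).$$

The point $u^*$ corresponds to the smaller margin, so this is a reversal of width $\rho\sigma hn^{-3/2}$.

*Step 5: few of the events occur together.* Suppose $E_u$ holds, and let $h^{-1}n^{-3/2}\le v\le hn^{-1/2}$. Choose $\delta\in\mathcal D\cap[v,2v]$. Since $\mathcal B_1$ and $\mathcal B_3$ fail, some $k\in\mathcal K$ has $\ell_k\le n\delta/100$. At $k_0=\lceil0.72n\rceil$, this gives $\ell_{k_0}\le0.04n\delta\le0.08nv$.

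After $k_0$ we have $V_k>z_0\sqrt n/2>nv$, so neither the orbit at $u$ nor the orbit at $u+v$ is reflected. Hence $R_n(u+v)-R_n(u)\le0.08nv-0.27nv$, and

$$R_n(u+v)-y(u+v)\le-0.18nv<-\frac h{4\sqrt n}.$$

So $E_{u+v}$ fails.

Now take the grid $u=in^{-3/2}$, $0\le i\le hn$. At most $1+1/h$ of the events $E_u$ on this grid occur at once. By (11), their union has probability at least $cph^2/(1+1/h)$, which is positive and independent of $n$. Since $h<d/2$, the corresponding margins $\rho(d-\sigma u)$ and $\rho(d-\sigma u^*)$ lie in $(d,\ d+\sigma d/\sqrt n\,]$. Taking $\epsilon$ small enough completes the proof. ∎
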